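# Locally Optimal Links in Weighted Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minima of the weighted length of a segment (link) joining two given disjoint edges of a weighted triangulation with $n$ vertices. Finding a cheapest link reduces to $O(n^2)$ sum-of-fractionals problems with $O(n)$ terms each, so counting degrees allows $O(n^3)$ strict local minima. We prove that there are only $O(n^2\log n)$. We construct subdivisions with $\Omega(n^2)$ of them, and show that a single subproblem can contain $\Omega(n)$. The upper bound rests on a Descartes-type theorem: a sum of $N$ proper rational functions of bounded degree with real poles, each present only on its own pole-free interval, has $O(N\log N)$ isolated zeros. For $L$-bit integer coordinates and weights, we also compute a link within a factor $1+\epsilon$ of optimal with $n^2(L+\log\frac1\epsilon)^{O(1)}$ bit operations.

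## 1 Introduction

In a weighted subdivision $R$, every region has a nonnegative weight, which is its cost per unit of distance traveled. The weighted length of a segment is the total cost of traveling along it. The 1-link shortest path problem asks for a cheapest segment from a source to a target. It models the choice of a beam in radiation therapy [3]. It is also a subroutine in the algorithms of Daescu, Mitchell, Ntafos, Palmer and Yap [4] for $k$-link shortest paths.

The problem splits into $O(n^2)$ univariate sum-of-fractionals (SOF) problems. Each term of such a sum is unimodal [4, Lemma 9], but the sum need not be, and so the subproblems are solved by global optimization.

In this paper we ask how many local minima there are to choose from. The degree of a subproblem allows $O(n)$ of them, and we show that this many can occur. Nevertheless, the total is nearly quadratic. Neighboring subproblems share most of their terms, and this prevents them from oscillating independently.

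**Related Work.** The weighted region problem is due to Mitchell and Papadimitriou [9], and its $k$-link version is treated in [4, 5]. Chen et al. [3] reduced the 1-link problem to $O(n^2)$ nonlinear programs. Daescu and Palmer [6] showed that some optimal link passes through a vertex, and gave a prune-and-search scheme. A SOF solver is compared with that scheme in [4]. To our knowledge, the published high-accuracy methods optimize the subproblems separately, which takes at least cubic time in the worst case. We know of no earlier bound on the number of local minima other than the $O(n^3)$ implicit in this work.

Counting zeros by alternating Rolle's theorem with the removal of a term is classical [10, 11]. See [2] for recent bounds on sums of radicals. In those results every term is present on the whole interval considered. Functions that are each present on their own interval are familiar from the theory of lower envelopes [12], and we borrow its divide-and-conquer scheme. Envelope bounds themselves do not apply to sums, in which many terms may nearly cancel.

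Our algorithm uses the expansions of the fast multipole method [8]. Quadratic time is a natural target, since even deciding whether two segments see each other among obstacles is 3SUM-hard [7].

**Our Results.** All links join two fixed disjoint edges.

1. We bound by $O(N\log N)$ the number of isolated zeros of a sum of $N$ proper rational functions of bounded degree with real poles, each restricted to a pole-free interval (Theorem 1).
2. We deduce that there are $O(n^2\log n)$ strictly locally optimal links, and that locally optimal links have $O(n^2\log n)$ distinct weighted lengths. This holds for arbitrary real coordinates and nonnegative weights (Theorem 2).
3. For every $1\le z\le n$, we construct a subdivision with $O(n)$ vertices in which $\Omega(n^2/z)$ subproblems each contain $z$ strictly locally optimal links (Theorem 3).
4. For $L$-bit integer data, we compute a $(1+\epsilon)$-approximate optimal link with $n^2(L+\log\frac1\epsilon)^{O(1)}$ bit operations (Theorem 4).

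We do not close the logarithmic gap between (2) and (3).

**Preliminaries.** Let $R$ be a triangulation of a convex polygon, with $n$ vertices in total. Travel along an edge is charged the smallest weight of an incident triangle. Fix disjoint edges $e_s$ and $e_t$. After a rotation, a vertical line has $e_s$ strictly on its left and $e_t$ strictly on its right, and no two vertices have the same abscissa. Collinear vertices are allowed.

A *link* $l$ is a segment from a point of $e_s$ to a point of $e_t$, and $d(l)$ is its weighted length. The link is *locally optimal* if $d(l)\le d(l')$ for all other links $l'$ with endpoints sufficiently close to those of $l$. It is *strictly* locally optimal if these inequalities are strict. The function $d$ is lower semicontinuous, and it is continuous at every link that does not run along an edge.

Write the line of an edge $e$ as $y=m_ex+b_e$. Suppose that $l$ lies on $y=mx+b$ and contains no vertex. If $l$ meets $e$, it does so at abscissa $(b_e-b)/(m-m_e)$. Let $c_e$ be the weight just before this point minus the weight just after it, reading from left to right and taking the weight to be $0$ beyond the ends of $l$. Then

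$$d(l)=\sqrt{1+m^2}\,\sum_{e:\,e\cap l\ne\emptyset}c_e\,\frac{b_e-b}{m-m_e}.\tag{1}$$

Now fix a vertex $v$. The slopes of the lines joining $v$ to the other vertices cut the real line into open intervals. Within one interval, all lines through $v$ cross the same edges in the same order. We call the interval a *double wedge* at $v$ if its lines carry links through $v$. Taking $v$ as the origin, the weighted length of these links is

$$\varphi(m)=\sqrt{1+m^2}\;g(m),\qquad g(m)=\sum_e\frac{a_e}{m-m_e},\qquad a_e=c_eb_e.\tag{2}$$

The sum is over the edges that meet the link and are not incident to $v$. There are $O(n^2)$ double wedges, and these are the SOF subproblems.

Finally, let $\sigma\ge2$ be an integer that bounds the number of distinct slopes among the edges met by any one link. We can always take $\sigma=O(n)$.

## 2 Counting Locally Optimal Links

**Lemma 1.** *For each vertex $v$ there is a list of $O(n)$ terms $a_e/(m-m_e)$, each with an open interval not containing $m_e$, with the following property. On every double wedge at $v$, the function $g$ is the sum of the terms whose intervals contain the wedge. The endpoints of the intervals are slopes from $v$ to other vertices.*

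*Proof.* Let $e$ be an edge not incident to $v$. Consider the at most six slopes from $v$ to those endpoints of $e,e_s,e_t$ that differ from $v$. Between two consecutive such slopes, the line through $v$ meets each of the three edges either always or never, and it meets them transversally. Edges do not cross, so the order of the intersection points and of $v$ along the line is fixed.

Hence, throughout this interval, there either is or is not a link through $v$ that meets $e$. If there is, then $c_e$ is constant and $m\ne m_e$, and we list the term with this interval. Unbounded intervals do not occur, because links have bounded slopes. Each edge is listed $O(1)$ times. ∎

**Zeros of a piecewise sum.** For a rational function $f$ with no pole in an open interval $I$, let $Z(f,I)$ be its number of zeros in $I$, counted with multiplicity. We set $Z(0,I)=0$. For a finite multiset $A$ of real numbers, define

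$$Q_A(x)=\prod_{a\in A}(x-a),\qquad D_Af=(Q_Af)^{(|A|)},$$

where the superscript denotes a derivative. If $f=P/Q_B$ with $\deg P<|B|$, and $B\subseteq A$, then $Q_Af$ is a polynomial of degree less than $|A|$. In that case $D_Af=0$.

**Lemma 2.** *If $f$ has no pole in $I$ and $A\subseteq B$, then*
$$Z(D_Af,I)\le Z(D_Bf,I)+|B|-|A|.$$

*Proof.* By induction we may assume that $B$ is $A$ with one more element $a$. Put $s=|A|$, $u=D_Af$ and $G=(x-a)^{s+1}u$. Leibniz's rule gives

$$D_Bf=(x-a)u'+(s+1)u=(x-a)^{-s}\,G'.$$

If $G$ is constant, then $Z(u,I)=0$ and we are done. Otherwise $Z(G',I)\ge Z(G,I)-1$ by Rolle's theorem. For $a\notin I$ this is the claim. For $a\in I$ we have $Z(G,I)=Z(u,I)+s+1$, and so $Z(D_Bf,I)=Z(G',I)-s\ge Z(u,I)$. ∎

**Theorem 1.** *For $i=1,\dots,N$, let $r_i=P_i/Q_{A_i}$, where $A_i$ is a multiset of reals and $P_i$ is a real polynomial with $\deg P_i<|A_i|\le q$. Let $I_i$ be an open interval disjoint from $A_i$. The endpoints of these intervals cut the real line into open pieces. For a piece $J$, put*
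$$f_J=\sum_{i:\,I_i\supseteq J}r_i .$$
*Suppose that, for each $J$, the denominators in this sum have at most $\sigma$ distinct roots altogether, where $\sigma\ge2$ is an integer. Then*
$$\sum_J Z(f_J,J)\le 4qN\,(1+\lceil\log_2\sigma\rceil).$$

*Proof.* There are at most $2N+1$ pieces. Divide them into groups of $\sigma$ consecutive pieces, the last group possibly smaller. On each group build a binary tree of height at most $\lceil\log_2\sigma\rceil$ whose leaves are its pieces, in order. For a node $\nu$, let $J_\nu$ be the open interval formed by the pieces below $\nu$ and the points between them.

Call term $i$ *local* at $\nu$ if an endpoint of $I_i$ lies in $J_\nu$. For every other term, $I_i$ either contains $J_\nu$ or is disjoint from it. Let $A_\nu$ be the multiset sum of the $A_i$ over the local terms, and put

$$F_\nu=\sum_{i:\,I_i\supseteq J_\nu}r_i,\qquad z_\nu=Z(D_{A_\nu}F_\nu,\,J_\nu).$$

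The function $F_\nu$ has no pole in $J_\nu$. No term is local at a leaf, so the quantity to be bounded is the sum of $z_\nu$ over the leaves.

Let $\mu$ be a child of $\nu$. Then $A_\mu\subseteq A_\nu$. Moreover, $F_\mu-F_\nu$ is a sum of terms local at $\nu$, so $D_{A_\nu}F_\mu=D_{A_\nu}F_\nu$. Applying Lemma 2 to $F_\mu$ gives

$$z_\mu\le Z(D_{A_\nu}F_\nu,\,J_\mu)+|A_\nu|.$$

For the two children $\mu,\mu'$ of $\nu$, the right-hand sides count zeros of the *same* function on disjoint subintervals of $J_\nu$. Therefore

$$z_\mu+z_{\mu'}\le z_\nu+2|A_\nu|.\tag{3}$$

Nodes of equal depth in the forest have disjoint intervals, so each term is local at no more than two of them. Summing (3) over all internal nodes yields

$$\sum_{\text{leaves }\nu}z_\nu\le\sum_{\text{roots }\nu}z_\nu+4qN\lceil\log_2\sigma\rceil .$$

At a root $\nu$, either $F_\nu=0$ and $z_\nu=0$, or $F_\nu=P/Q_B$ with $\deg P<|B|\le q\min(\sigma,N)$. In the second case, adding $B$ to $A_\nu$ gives an operator that annihilates $F_\nu$, and Lemma 2 gives $z_\nu\le|B|$. There are at most $(2N+1)/\sigma+1$ roots, so together they contribute at most $q(2N+1)+qN\le4qN$. ∎

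**From zeros to links.** Call a link in a double wedge *stationary* if its slope satisfies $\varphi(m)>0$ and $\varphi'(m)=0$.

**Lemma 3.** *The double wedges at one vertex contain $O(n\log\sigma)$ stationary links in total.*

*Proof.* Differentiating (2) gives

$$\sqrt{1+m^2}\;\varphi'(m)=-\sum_e a_e\,\frac{1+m_em}{(m-m_e)^2}.$$

With the intervals of Lemma 1, the right-hand side is a piecewise sum as in Theorem 1, with $q=2$ and $N=O(n)$. Each double wedge lies in one piece.

If the sum vanishes identically on a wedge, then $\sqrt{1+m^2}\,g(m)$ is constant there. Since $g$ is rational, the constant is $0$, and the wedge has no stationary link. Theorem 1 counts the stationary links in all other wedges. ∎

**Theorem 2.** *The locally optimal links of positive weighted length fall into $O(n^2\log\sigma)$ classes, each consisting of links with the same slope and the same weighted length. The number of strictly locally optimal links, of any weighted length, is $O(n^2\log\sigma)$. In particular, both numbers are $O(n^2\log n)$.*

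*Proof.* Let $l$ be locally optimal.

*Case 1: the line of $l$ contains two vertices.* There are $O(n^2)$ such lines. A line containing neither $e_s$ nor $e_t$ carries at most one link. On a line containing $e_s$ or $e_t$, the function $d$ is affine in the endpoints. All locally optimal links on that line then have the same weighted length, and at most one is strict.

*Case 2: $l$ lies in a double wedge.* If $d(l)>0$, then $l$ is stationary, and Lemma 3 gives $O(n^2\log\sigma)$ choices. If $d(l)=0$, then every triangle crossed by $l$ has weight $0$. In that case $\varphi$ vanishes on the whole wedge, and $l$ is not strict.

*Case 3: neither case applies.* Then $l$ contains no vertex. Let its line be $y=m_0x+b_0$. As in [6], translate this line upward until the link first meets a vertex $v$, and call the resulting link $l^*$. Before that moment, $d$ is given near the moving link by a single expression $\Phi(m,b)$ of the form (1). Both $\Phi$ and $\partial_m\Phi$ are affine in $b$.

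Local optimality forces $\Phi(m_0,\cdot)$ to be constant. Thus $l$ is not strict, and its nearby translates are also locally optimal. Hence $\partial_m\Phi(m_0,b)=0$ for all $b$ near $b_0$, and therefore for all $b$. So the gradient of $\Phi$ vanishes on the whole line $m=m_0$.

Put two links of Case 3 in the same class if they have the same $l^*$. The lower one passes through the upper one as it is translated, so their slopes and weighted lengths agree. It remains to count the links $l^*$ with $d(l)>0$.

There are $O(n^2)$ of them whose line contains two vertices, since $l^*$ is parallel to neither $e_s$ nor $e_t$ and is thus determined by its line. Any other $l^*$ lies in a double wedge at $v=(x_v,y_v)$. By continuity of $d$, we then have $\varphi(m)=\Phi(m,y_v-mx_v)$ for $m$ near $m_0$. It follows that $\varphi'(m_0)=0$ and $\varphi(m_0)=d(l)>0$. So $l^*$ is stationary, and Lemma 3 applies again. ∎

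**Moving one link of a $k$-link path.** Let $l_1,l_2,l_3$ be consecutive links of a path, with both turns in the interiors of triangles. The local move of [4, Lemma 1] slides these turns along the lines of $l_1$ and $l_3$. Suppose the turns slide independently along two short disjoint segments, which we insert into $R$ as $e_s$ and $e_t$. The cost of the path is then $d(l_2)$ plus an affine function of the endpoints of $l_2$.

**Corollary 1.** *The sum of $d$ and any affine function of the two endpoints has $O(n^2\log\sigma)$ strict local minima.*

*Proof.* Case 1 is unchanged. Case 3 still has no strict minimum, because the cost is affine under translation.

On a double wedge, the added function is a constant plus terms $a'_e/(m-m_e)$ for $e\in\{e_s,e_t\}$. Put $a'_e=0$ for all other edges, and substitute $m=(\tau-1/\tau)/2$ with $\tau>0$. The contribution of an edge $e$ to the cost becomes

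$$\frac{a_e(\tau^2+1)+2a'_e\tau}{\tau^2-2m_e\tau-1}.$$

The denominator has two real roots. Apply Theorem 1 to the derivatives of these terms, with $q=4$ and with $2\sigma$ in place of $\sigma$. This gives $O(n\log\sigma)$ isolated critical points per vertex, and every strict minimum in a double wedge is one of them. ∎

## 3 Subdivisions with Many Locally Optimal Links

We first make one subproblem oscillate. Interpolation supplies suitable coefficients, but their signs are arbitrary, and we must realize them with positive weights.

**Lemma 4.** *Let $z\ge1$ and $h=2z+1$. For every sufficiently small $\theta>0$, there are $2h-1$ interior-disjoint convex quadrilaterals with positive weights, with all vertices on the two rays $y=\pm\theta x$, $x>0$, and there are slopes $-\theta<\mu_1<\dots<\mu_h<\theta$, such that the following holds. The weighted length of the line $y=\mu_jx$ within the quadrilaterals is greater than $1$ for odd $j$ and less than $1$ for even $j$.*

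*Proof.* Let $\Pi(m)=\prod_{i=1}^h(1-im)$ and $V=\{P/\Pi:\deg P<h\}$. The functions $1/(1-im)$, $i=1,\dots,h$, form a basis of $V$. Let $P_0$ be the Taylor polynomial of order $h-1$ of $\Pi(m)/\sqrt{1+m^2}$ at $0$. Write

$$g_0=\frac{P_0}{\Pi}=\sum_{i=1}^h\frac{a_i}{1-im},\qquad\text{so that}\quad\sum_i a_i=g_0(0)=1 .$$

Fix $K>\max_i|a_i|$. For positive numbers $\xi_1<\dots<\xi_h$, put

$$\rho=\frac{\sum_i(K+a_i)/\xi_i}{\sum_iK/\xi_i}.$$

As all the $\xi_i$ tend to $1$, the number $\rho$ tends to $1+1/(hK)$. We can therefore choose them so that $\rho\,\xi_1>\xi_h$.

Consider the *near* lines $x=\xi_i+iy$ and the *far* lines $x=\rho\,\xi_i+iy$. They cross the positive $x$-axis at distinct points, the near lines first. For small $\theta$, they cut $2h-1$ quadrilaterals out of the cone $|y|\le\theta x$.

Assign weights moving away from the origin, starting from $0$. Raise the weight by $K/\xi_i$ at the $i$th near line, and lower it by $(K+a_i)/(\rho\,\xi_i)$ at the $i$th far line. By the choice of $\rho$, the weight returns to $0$ at the last line. It is therefore positive in every quadrilateral.

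The line $y=mx$ meets the $i$th near and far lines at abscissas $\xi_i/(1-im)$ and $\rho\,\xi_i/(1-im)$. As in (1), its weighted length is

$$\sqrt{1+m^2}\,\sum_i\frac{-K+(K+a_i)}{1-im}=\sqrt{1+m^2}\;g_0(m).$$

Adding $t$ to all weights between the $i$th near and far lines adds $t(\rho-1)\xi_i/(1-im)$ to $g_0$. Hence every $g\in V$ close enough to $g_0$ is realized by positive weights on the same quadrilaterals.

The polynomial that interpolates $\Pi(m)/\sqrt{1+m^2}$ at $h$ distinct nodes tends to $P_0$ as the nodes tend to $0$. Fix nodes $\mu_1<\dots<\mu_h$ sufficiently close to $0$. Then multiply the $j$th interpolated value by $1-(-1)^j\eta$, with $\eta>0$ sufficiently small. The resulting $g\in V$ is realizable, and it gives weighted length $1-(-1)^j\eta$ at slope $\mu_j$. ∎

**Theorem 3.** *For all integers $1\le z\le n$, there is a subdivision with $O(n)$ vertices, no three collinear, and with positive weights, in which at least $n\lfloor n/z\rfloor$ double wedges each contain at least $z$ strictly locally optimal links.*

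*Proof.* Take $\lfloor n/z\rfloor$ copies of the configuration of Lemma 4. Rotate them about the origin, together with their sample directions $\mu_j$, so that their cones meet only at the origin and lie in $|y|\le x/2$. This is possible for small $\theta$. Enclose them in a large axis-parallel square centered at the origin, whose left and right sides are $e_s$ and $e_t$.

For small $\delta>0$, add the vertices $v_i=(0,i\delta)$, $0\le i\le n+1$. For $0\le i\le n$, add a triangular *tooth* with corners $v_i$, $v_{i+1}$ and $(-\delta/2,(i+\frac12)\delta)$. Triangulate without new vertices, and use weight $0$ outside the quadrilaterals. There are $O(n)$ vertices.

Fix $1\le i\le n$ and one copy. Consider the links through $v_i$ whose directions range from the first to the last sample direction of that copy. If $\delta$ is small enough, they have three properties:

- Their lines contain no other vertex.
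- They meet the teeth only at $v_i$, where one tooth lies above them and one below.
- At the sample directions, their weighted lengths are alternately above and below $1$.

These properties survive small changes to the vertices and weights. We make such a change so that the weights are positive, the abscissas are distinct, and no three vertices are collinear.

The links considered lie in one double wedge. Between any two consecutive odd-numbered sample directions, $\varphi$ has a local minimum. These $z$ minima are strict, since $\varphi$ is analytic and not constant.

It remains to make them local minima among all links. Describe a link near one of them by its slope $m$ and its vertical offset $t$ at $v_i$. All edges that it meets are transversal to it, so $d$ is Lipschitz there, and $d(m,t)\ge\varphi(m)-C|t|$ for some $C$. For $t\ne0$, the link cuts a corner of a tooth in a segment of length at least $c|t|$, for some $c>0$.

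Now raise the weight of every tooth by $M$. This leaves $\varphi$ unchanged and gives

$$d(m,t)\ge\varphi(m)+(cM-C)|t|.$$

There are finitely many minima to consider, so one large $M$ makes them all strictly locally optimal. ∎

By Lemma 3, only $O(n^2\log n/z)$ double wedges can contain $z$ strictly locally optimal links. Theorem 3 is thus tight up to a logarithmic factor for every $z$.

## 4 Near-Optimal 1-Links: A Multipole Approach

The overlap between neighboring subproblems can also be used to solve them together. In this section, coordinates and weights are integers of absolute value at most $2^L$, with $L\ge1$. In particular, $\log n=O(L)$.

The normalization of Section 1 increases $L$ by only a constant factor. Indeed, a shortest segment from $e_s$ to $e_t$ either joins two endpoints or is normal to one of the edges. It therefore has an $O(L)$-bit integer direction $u$. With $K=2^{L+3}$ and $u'=K^2u+(K,1)$, the similarity $x\mapsto(u'\cdot x,\,u'^{\perp}\cdot x)$ separates the two edges and makes the abscissas distinct.

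We assume this has been done, and put $U=2^{L+1}$ for the new value of $L$. Every slope determined by two vertices is a fraction whose numerator and denominator are at most $U$ in absolute value.

Let $(\alpha,\beta)$ be a double wedge. For each term of (2) we have $b_e\ne0$, while the abscissa $b_e/(m-m_e)$ is bounded on the wedge. Hence $m_e\notin[\alpha,\beta]$, and so

$$\operatorname{dist}(m_e,[\alpha,\beta])\ge U^{-2},\qquad |m_e|,|\alpha|,|\beta|\le U,\qquad|a_e|\le2^{O(L)}.\tag{4}$$

Thus $\varphi$ extends continuously to $[\alpha,\beta]$. At each end, the limiting link has weighted length at most $\varphi$, by lower semicontinuity.

Call a link *special* if it is the shortest link, in the Euclidean sense, on the line of some edge. There are $O(n)$ special links. Let $d^*$ be the infimum of $d$.

**Lemma 5.** *The value $d^*$ is the smallest among the weighted lengths of the special links and the minima of $\varphi$ over the closed double wedges. Either $d^*\ge2^{-O(L)}$, or the value $0$ occurs at a special link or at an end of a wedge.*

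*Proof.* By the preceding remarks, none of these values is below $d^*$. Conversely, let $l$ be any link. If it contains no vertex, then by (1) it can be translated until it meets one, without increasing $d$. So assume that $l$ contains a vertex.

If $l$ lies on the line of an edge, it contains a special link, which costs no more. Otherwise $d$ is continuous at $l$. Let $v$ be a vertex on $l$, chosen to be an endpoint of $l$ if possible. Then $l$ can be rotated about $v$ in at least one direction while remaining a link. So $d(l)$ is a value of $\varphi$ on a closed double wedge. This proves the first claim.

On a closed wedge, $g$ is the sum over the crossed triangles $T$ of the weight $w_T$ times the horizontal extent of the link in $T$. That extent has the form $\lambda_T(m)/\Delta_T(m)$. Here $\Delta_T$ is a product of at most two factors $|m-m_e|$, so $0<\Delta_T\le4U^2$. The function $\lambda_T$ is affine and nonnegative on the wedge, with $O(L)$-bit rational coefficients. Therefore

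$$\varphi(m)\ge\frac1{4U^2}\sum_Tw_T\lambda_T(m).$$

The right-hand side is affine, so it is smallest at an end of the wedge. There, each summand is a nonnegative $O(L)$-bit rational. Either all of them vanish, and then so does $\varphi$, or their sum is at least $2^{-O(L)}$.

Likewise, the pieces of a special link have $O(L)$-bit rational horizontal extents. Its weighted length is therefore $0$ or at least $2^{-O(L)}$. ∎

**Lemma 6.** *Let $p$ be an integer exceeding a sufficiently large constant times $L$, and let $v$ be a vertex. With $n\,p^{O(1)}$ bit operations in total, one can split every closed double wedge at $v$ into $O(L)$ intervals, and compute on each interval a polynomial $\tilde g$ of degree less than $p$, with $p^{O(1)}$-bit rational coefficients, such that $|g-\tilde g|\le2^{O(L)-p}$ there.*

*Proof.* Round all $a_e$ and $m_e$ in Lemma 1 to multiples of $2^{-p}$. By (4), this changes $g$ by at most $2^{O(L)-p}$. The rounded poles stay at distance at least $\gamma=U^{-2}/2$ from any wedge in which their terms occur. From now on we use the rounded values and exact rational arithmetic.

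Store the terms at the leaves of a balanced tree, sorted by $m_e$. Sweep the wedges in order, activating and deactivating terms at the ends of their intervals. Each node maintains the power sums

$$\sum a_em_e^s,\qquad 0\le s<p,$$

over the active terms below it. These numbers have $O(p^2)$ bits. An update takes $p^{O(1)}$ bit operations, and so does a query for the power sums over a range of values of $m_e$. There are $O(n)$ updates.

Let $[\alpha,\beta]$ be the current wedge. For a subinterval with center $m_0$, put $\delta_0=\gamma+\min(m_0-\alpha,\,\beta-m_0)$. Bisect recursively until every subinterval has half-length at most its own $\delta_0/4$. At each depth, only the two subintervals nearest each end can be split. The depth is $O(L)$, so there are $O(L)$ subintervals.

Fix one of them. Every active pole is at distance between $\delta_0$ and $2U+1$ from $m_0$. On each side of $m_0$, divide these distances into $O(L)$ consecutive ranges $[\delta,3\delta/2)$, starting with $\delta=\delta_0$. Let $\kappa$ be the point at the center of one range. For $m$ in the subinterval and $m_e$ in the range,

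$$|m_e-\kappa|+|m-m_0|\le\frac{\delta}{2}=\frac25\,|m_0-\kappa|.$$

Consequently,

$$\frac1{m-m_e}=\sum_{j\ge0}\frac{\big((m_e-\kappa)-(m-m_0)\big)^j}{(m_0-\kappa)^{j+1}},$$

and keeping only the terms with $j<p$ causes an error of at most $2^{1-p}/\gamma$.

The truncated series is a polynomial of degree less than $p$ in $m$ and $m_e$. Its sum over the active terms in the range, with coefficients $a_e$, can therefore be computed from one power-sum query. Adding the results for the $O(L)$ ranges gives $\tilde g$. By (4), the total error is $2^{O(L)-p}$. The work is $p^{O(1)}$ per wedge. ∎

**Theorem 4.** *Let the coordinates and weights be integers of absolute value at most $2^L$, and let $0<\epsilon<1$. A link from $e_s$ to $e_t$ of weighted length at most $(1+\epsilon)d^*$ can be computed with $n^2(L+\log\frac1\epsilon)^{O(1)}$ bit operations.*

*Proof.* Take $p=CL+\lceil\log_2\frac1\epsilon\rceil$, for a sufficiently large constant $C$. Evaluate each of the $O(n)$ special links to within $2^{-p}$ by scanning all triangles. Apply Lemma 6 at every vertex.

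On each resulting interval, put $H=(1+m^2)\tilde g^{\,2}$. Since $g\ge0$ and $|m|\le U$, we have $|\sqrt H-\varphi|\le2^{O(L)-p}$. The real roots of a nonzero rational polynomial can be approximated in time polynomial in its degree, its coefficient length and the number of bits required [1]. Evaluating $H$ at the ends of the interval and near the roots of $H'$ thus gives, with $p^{O(1)}$ bit operations, a rational slope at which $\sqrt H$ is within $2^{-p}$ of its minimum on the interval.

By the proof of Lemma 5, the value at a special link or at an end of a wedge is either $0$ or at least $2^{-O(L)}$. For large $C$, our approximations distinguish the two cases. If a zero occurs, we return the corresponding link.

Otherwise $d^*\ge2^{-O(L)}$, and we return the candidate with the smallest approximate value. By Lemma 5, its weighted length is at most $d^*+2^{O(L)-p}$, which is at most $(1+\epsilon)d^*$ for large $C$. The total work is $n^2p^{O(1)}$. ∎

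## References

1. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
2. G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.
3. D. Z. Chen, O. Daescu, X. Hu, X. Wu, J. Xu. Determining an optimal penetration among weighted regions in two and three dimensions. *J. Combin. Optim.* 5(1):59–79, 2001.
4. O. Daescu, J. S. B. Mitchell, S. Ntafos, J. D. Palmer, C. K. Yap. $k$-Link shortest paths in weighted subdivisions. *Proc. WADS*, LNCS 3608, 325–337, 2005.
5. O. Daescu, J. S. B. Mitchell, S. Ntafos, J. D. Palmer, C. K. Yap. An experimental study of weighted $k$-link shortest path algorithms. *Proc. WAFR*, 2006.
6. O. Daescu, J. D. Palmer. Minimum separation in weighted subdivisions. *Internat. J. Comput. Geom. Appl.* 19, 2009.
7. A. Gajentaan, M. H. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* 5:165–185, 1995.
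8. L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73:325–348, 1987.
9. J. S. B. Mitchell, C. H. Papadimitriou. The weighted region problem: finding shortest paths through a weighted planar subdivision. *J. ACM* 38:18–73, 1991.
10. D. Novikov, S. Yakovenko. Rolle models in the real and complex world. arXiv:2302.03513, 2023.
11. G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*, Part Five. Springer, 1976.
12. M. Sharir, P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
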